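# Linear-Cost Approximate Optimisation in Hidden Coordinates: A Dichotomy for Bounded-Degree Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of distribution algorithms (EDAs) with an almost spherical search distribution perform well on large nonseparable multimodal problems, and their measured search costs grow almost linearly with the dimension. This paper determines which dependency structures permit a linear cost. We consider functions of $d$ variables that, after an unknown linear change of coordinates with condition number at most a fixed $\kappa>1$, are sums of local terms on a graph of bounded degree. Each term is quadratic or has bounded first and second derivatives. The task is to find a point of norm $\mathcal O(\sqrt d)$ whose value exceeds the minimum over the hidden unit box by at most $\epsilon d$. We prove that $\mathcal O(d)$ evaluations suffice for every fixed $\epsilon$ if and only if the graphs are *hyperfinite*, as chains, grids, and bounded-degree planar graphs are. In that case the cost is attained by a Gaussian EDA with fixed variance, a mild norm penalty, and truncation selection on noisy fitness values. Otherwise no algorithm attains it, even with exact evaluations and unlimited computation. The results are asymptotic in $d$, and the constants grow very quickly with $1/\epsilon$.

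**Keywords**

Large-scale optimisation, estimation of distribution algorithms, black-box complexity, hyperfinite graphs, random matrices

## 1 Introduction

An estimation of distribution algorithm repeatedly samples a population, keeps its fittest members, and fits a new search distribution to them. The classical account of why this works rests on the dependencies between the search variables. When these are known and have small treewidth, a factorised model can exploit them (Mühlenbein and Mahnig, 1999). In a continuous search space, however, the dependencies may be sparse only in some unknown coordinate system, and a coordinate system has of the order $d^2$ parameters.

Kabán et al. (2016) proposed an EDA that does not try to select dependencies. It compresses the fittest points with an ensemble of random projections, which makes the search distribution rotation-invariant and nearly spherical. Their method was competitive on 1,000-dimensional nonseparable multimodal benchmarks, and it scaled almost linearly on the four functions used to measure scaling. Their goal was to obtain approximate solutions from a limited budget. This raises a basic question: *for which dependency structures can a good approximate solution be found with linearly many evaluations, when the coordinates are hidden?*

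One line of earlier work recovers the hidden coordinates from Hessians (Fornasier et al., 2021; Ba et al., 2024; Herman et al., 2025). A single full Hessian costs of the order $d^2$ evaluations. Optimisation of functions that are separable in unknown coordinates has also been studied by Fiedler and Roith (2026). Closer to our work, Ozgul et al. (2026) give global guarantees for the Langevin algorithm on rotated block-separable functions, where the Gibbs distribution is a product. Once the groups of interacting variables overlap, that product structure is lost.

We answer the question for a class of smooth objectives whose dependency graphs have bounded degree. The deciding property is hyperfiniteness (Elek, 2007): deleting a small number of edges per vertex should break the graph into pieces of bounded size. When it holds, a simple EDA comes within $\epsilon d$ of the optimum over the hidden box in $\mathcal O(d)$ evaluations. The groups may overlap, the treewidth may be unbounded, and the change of coordinates need only be well conditioned. When it fails, every algorithm needs superlinearly many evaluations for some fixed $\epsilon$.

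Several ideas in the proofs have precedents. The use of free energy to study lattice dynamics goes back to Holley (1971) and Holley and Stroock (1981). Small Fisher information was developed as a notion of stationarity by Balasubramanian et al. (2022). Partitions into small pieces underlie approximation algorithms for explicitly given graphs (Lipton and Tarjan, 1980; Hassidim et al., 2009), and Chan and Har-Peled (2012) use such a partition only in the analysis, as we do. Populations of size about $\sqrt d$ appear in the model of Schönenberger and Beyer (2023) for Rastrigin's function. Our lower bound is related to those for finding planted low-rank structure (Simchowitz et al., 2018; Kacham and Woodruff, 2023). Lower bounds for gradient-free *convex* optimisation are given by Dorn et al. (2026).

Section 2 defines the problem and states the dichotomy. Section 3 presents and analyses the algorithm. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

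## 2 The Challenge of Hidden Dependencies in High Dimensions

Let $G$ be a graph on $\{1,\dots,d\}$ with maximum degree at most $\Delta$, and let $\kappa\ge1$. Denote by $\mathcal F(G,\kappa)$ the set of functions

$$f(x)=F(Mx),\qquad F(y)=\tfrac12y^TQy+\sum_S g_S(y_S),\tag{1}$$

where

- $M\in\mathbb R^{d\times d}$ has all its singular values in $[1,\kappa]$;
- $Q$ is symmetric with entries in $[-1,1]$, and $Q_{ij}=0$ for distinct nonadjacent $i,j$;
- $S$ ranges over the cliques of $G$, including single vertices, and each $g_S$ is $C^2$ with $\|\nabla g_S\|\le1$ and $\|\nabla^2g_S\|\le1$ everywhere.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Up to scaling, the class contains the shifted and rotated Rastrigin functions. It also contains Rosenbrock's function, once its terms are continued outside a box with bounded derivatives.

Put $f^*=\min_{y\in[-1,1]^d}F(y)$. We call $x$ an *$(\epsilon,R)$-solution* if

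$$f(x)\le f^*+\epsilon d\qquad\text{and}\qquad\|x\|\le R\sqrt d .$$

We do not require $Mx$ to lie in the box, since the algorithm is not told where the box is. If the box contains a global minimiser, as is usual in benchmarks, then $f^*$ is the global minimum.

DEFINITION: *An $(\eta,K)$-partition of $G$ divides its vertices into blocks of size at most $K$, with at most $\eta d$ edges joining different blocks. A class $\mathcal G$ of graphs is hyperfinite if for every $\eta>0$ there is a $K$ such that every $G\in\mathcal G$ has an $(\eta,K)$-partition.*

Disjoint groups of bounded size, chains, and grids of any fixed dimension are hyperfinite. So is every bounded-degree class that is planar or excludes a fixed minor (Lipton and Tarjan, 1980; Alon et al., 1990). Expanders are not.

We say that an algorithm *$(\epsilon,C)$-solves* $\mathcal G$ if, for all sufficiently large $d$, every $G\in\mathcal G$ on $d$ vertices, and every $f\in\mathcal F(G,\kappa)$, it returns an $(\epsilon,C)$-solution with probability at least $2/3$.

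THEOREM 1 (DICHOTOMY): *Fix $\kappa>1$ and a class $\mathcal G$ of graphs of bounded degree. The following are equivalent.*

*(a) $\mathcal G$ is hyperfinite.*

*(b) For every $\epsilon>0$ there is a $C$ such that Algorithm 1 below, with inputs independent of $d$, $(\epsilon,C)$-solves $\mathcal G$ using at most $Cd$ evaluations, each corrupted by $\mathcal N(0,d)$ noise.*

*(c) For every $\epsilon>0$ there is a $C$ such that some algorithm $(\epsilon,C)$-solves $\mathcal G$ using at most $Cd$ exact evaluations.*

*(d) For every $\epsilon>0$ there is a $C$ such that some algorithm, using at most $C$ exact evaluations of $(f,\nabla f)$, $(\epsilon,C)$-solves those instances in which $M$ is orthogonal and $f^*$ is the global minimum.*

*The algorithms in (c) and (d) may be randomised, may know $G$, and may use unlimited computation.*

The obstacle here is a lack of information. If $M$ and $G$ were both known, then $\mathcal O(d)$ evaluations would determine $F$ on the box to within $\epsilon d$ for any bounded-degree graph, by tabulating each clique with the other variables set to zero.

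## 3 Approach to Optimisation at Linear Cost

The argument has three parts.

- With a population of order $\sqrt d$, the effect of selection on the mean and the sampling error of the mean are of comparable size. The mean then follows a Langevin diffusion, and one unit of time costs $\mathcal O(d)$ evaluations.
- The diffusion need not mix. Nevertheless, after a time independent of $d$, there is little to gain from reoptimising any small group of coordinates, on average over the groups. This holds in every well-conditioned coordinate system.
- On a hyperfinite graph, such a point is nearly optimal.

### 3.1 A Spherical EDA

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\theta_0=\Phi^{-1}(1/4)$ and $c_*=4\varphi(\theta_0)$. For $\lambda\in(0,1]$, define

$$p(x)=\lambda d\log\left(1+\|x\|^2/d\right),\qquad V=f+p .$$

> **Algorithm 1**
>
> 1. *Inputs*: $\lambda,\beta,T>0$ and $\sigma\in(0,1/2]$
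> 2. Set $N'=\lceil\beta\sqrt d/(2c_*)\rceil$, $N=4N'$, and $h=\sigma^2/(2N')$. Draw $\mu_0\sim\mathcal N(0,I_d)$.
> 3. For $n=0,\dots,\lfloor T/h\rfloor$
>    - Sample $x_1,\dots,x_N$ i.i.d. from $\mathcal N(\mu_n,\sigma^2A_n^2)$.
>    - Observe $\tilde f_j=f(x_j)+\sqrt d\,\xi_j$, where the $\xi_j$ are i.i.d. $\mathcal N(0,1)$.
>    - Let $\mu_{n+1}$ be the mean of the $N'$ points with the smallest $\tilde f_j+p(x_j)$.
> 4. *Output*: the point with the smallest $\tilde f_j$ over the whole run

One may take $A_n=I_d$. More generally, we allow any symmetric $A_n$ that is determined by the earlier generations and satisfies $\|A_n-I_d\|\le\sigma$. If evaluations are exact, the algorithm adds the noise itself. The number of evaluations is $N(\lfloor T/h\rfloor+1)=\mathcal O(d)$.

THEOREM 2 (LINEAR COST): *Let $\mathcal G$ be hyperfinite with bounded degree, let $\kappa\ge1$, and let $\epsilon\in(0,1)$. There are $\lambda,\beta,T,\sigma,R,d_0$ such that, for every $G\in\mathcal G$ on $d\ge d_0$ vertices and every $f\in\mathcal F(G,\kappa)$, Algorithm 1 returns an $(\epsilon,R)$-solution with probability at least $1-\epsilon$.*

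### 3.2 Analysis of the Algorithm

We may assume $f(0)=0$. Until Section 3.2.3, $C$ denotes constants that depend only on $\Delta$ and $\kappa$. Write $g=\sum_Sg_S$. A vertex lies in at most $2^\Delta$ cliques, so

$$|\partial_ig|\le C,\qquad\|\nabla^2V\|\le C,\qquad\|\nabla V(0)\|\le C\sqrt d,\qquad f^*\ge-Cd .$$

#### 3.2.1 Nearly Stationary Distributions

Let $W\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2W\|\le\Lambda$. Let $Y$ be a random vector with finite second moment and a weakly differentiable density $\rho$. Its *relative Fisher information* is

$$J=\mathrm E\|\zeta(Y)\|^2,\qquad\zeta=\nabla\log\rho+\nabla W .$$

For a set $B$ of coordinates, we identify $\mathbb R^B$ with a subspace of $\mathbb R^d$, and a subscript $B$ denotes projection onto it. The gain from globally reoptimising these coordinates within range $r$ is

$$\Gamma_B(y)=\max_{v\in[-r,r]^B}\,[W(y)-W(y+v)]\ \ge0 .$$

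The first lemma assumes nothing about the dependencies in $W$.

LEMMA 1: *We have $\mathrm E\|\nabla W(Y)\|^2\le J+2\Lambda d$. Moreover, for all $\Lambda,K,r\ge1$ there is an $\iota\in(0,1]$, independent of $d$, with the following property. If $J\le\iota d$, then for every partition of the coordinates into blocks of size at most $K$,*

$$\sum_B\mathrm E\,\Gamma_B(Y)\le d\left[2+\log\left(4(r+1)\sqrt\Lambda\right)\right].\tag{2}$$

PROOF OF LEMMA 1: We may assume $J<\infty$. Integration by parts gives $\mathrm E\langle\nabla\log\rho,\nabla W\rangle=-\mathrm E\,\mathrm{Tr}(\nabla^2W)\ge-\Lambda d$. Expanding the square in $J$ proves the first claim.

Fix a block $B$ of size $k$, and put $\bar r=(r+1)\sqrt K$. For a constant $a$ to be chosen, let $\Omega=\{y:\|\nabla_BW(y)\|\le a\}$ and $b=\bar r(a+\Lambda\bar r)$. Take $v\in[-r-1,r+1]^B$. For almost every $y$, the function

$$s\mapsto\rho(y+sv)\,e^{W(y+sv)-W(y+v)},\qquad s\in[0,1],$$

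is absolutely continuous, and its derivative equals the function times $\langle v,\zeta(y+sv)\rangle$. If $y\in\Omega$, the exponent is at most $b$. Integrating over $s$ and over $y\in\Omega$ gives

$$\mathrm E\left[1_\Omega(Y)\,e^{W(Y)-W(Y+v)}\right]\le1+\bar re^b\,\mathrm E\|\zeta_B(Y)\|.\tag{3}$$

Now average Eq. (3) over $v$, uniformly in $[-r-1,r+1]^B$. For each $y$, consider the subcube of half-width $\Lambda^{-1/2}$ centred at a maximiser in the definition of $\Gamma_B(y)$. It occupies a fraction $((r+1)\sqrt\Lambda)^{-k}$ of the volume. The mean of $W(y)-W(y+v)$ over it is at least $\Gamma_B(y)-k/2$, because the linear Taylor term averages to zero. By Jensen's inequality,

$$\mathrm E\left[1_\Omega e^{\Gamma_B}\right]\le\left(\sqrt e\,(r+1)\sqrt\Lambda\right)^k\left(1+\bar re^b\,\mathrm E\|\zeta_B\|\right).$$

A second use of Jensen's inequality gives

$$\mathrm E[1_\Omega\Gamma_B]\le\log\left(1+\mathrm E\left[1_\Omega e^{\Gamma_B}\right]\right)\le k\log\left(4(r+1)\sqrt\Lambda\right)+\bar re^b\,\mathrm E\|\zeta_B\| .$$

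Outside $\Omega$ we have

$$\Gamma_B\le\bar r\|\nabla_BW\|+\Lambda\bar r^2\le\left(\bar r/a+\Lambda\bar r^2/a^2\right)\|\nabla_BW\|^2 .$$

Summing over the blocks and using the first claim, we obtain

$$\sum_B\mathrm E\,\Gamma_B\le d\log\left(4(r+1)\sqrt\Lambda\right)+\bar re^b\sqrt{dJ}+\left(\bar r/a+\Lambda\bar r^2/a^2\right)(J+2\Lambda d).$$

Choose $a$ so that the last term is at most $d$ whenever $J\le d$. Then choose $\iota$ so that the middle term is at most $d$. ■

The next lemma passes from the blocks to the whole problem. Some care is needed because a few hidden coordinates may be very large.

LEMMA 2: *Fix an $(\eta,K)$-partition of $G$, a number $r\ge3$, and $y^*\in[-1,1]^d$ with $F(y^*)=f^*$. Let $y\in\mathbb R^d$ and $u=y^*-y$. There is a $v\in[-r,r]^d$ with $\|v\|\le\|u\|$ such that*

$$F(y)-f^*\le\sum_B[F(y)-F(y+v_B)]+\|u\|\,\|\nabla F(y)\|+\frac{C\|u\|^2}{\log r}+Cr^2\eta d.\tag{4}$$

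PROOF OF LEMMA 2: For a threshold $t\in[\sqrt r,r]$, write $u=v+w$, where $v$ keeps the entries with $|u_i|\le t$ and $w$ keeps the rest. Then $\|w\|_1\le\|u\|^2/\sqrt r$.

Draw $\log t$ uniformly from its range. An edge $ij$ with $|u_i|>|u_j|>0$ contributes to $w^TQv$ only if $|u_j|\le t<|u_i|$. Its expected absolute contribution is therefore at most

$$|u_i||u_j|\,\frac{2\log(|u_i|/|u_j|)}{\log r}\le\frac{2u_i^2}{\log r}.$$

No other entry of $Q$ contributes. Hence we can fix $t$ so that $|w^TQv|\le2\Delta\|u\|^2/\log r$.

The entries of $Qy^*$ and of $\nabla g$ are bounded by $C$, and $y+v=y^*-w$. Thus

$$F(y+v)-f^*\le C\|w\|_1+\tfrac12w^TQw .$$

Since $w=y^*-y-v$ and $Qy=\nabla F(y)-\nabla g(y)$, we also have

$$w^TQw\le C\|w\|_1+\|u\|\,\|\nabla F(y)\|+|w^TQv| .$$

It remains to compare $F(y)-F(y+v)$ with the sum in Eq. (4). A term of $F$ whose variables lie in one block contributes equally to both. Any other term contains an edge between two blocks. There are at most $C\eta d$ such terms, and each creates a discrepancy of at most $Cr^2$. In particular, for the term $Q_{ij}y_iy_j$ the discrepancy is $|Q_{ij}v_iv_j|$, whatever the size of $y$. Combining these estimates gives Eq. (4). ■

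#### 3.2.2 The Continuous-Time Limit

Let $\mathcal B_t$ be a standard Brownian motion, and consider

$$\mathrm dX_t=-\beta\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathcal B_t,\qquad X_0\sim\mathcal N(0,I_d).\tag{5}$$

Let $\rho_t$ be the density of $X_t$, and let $J_t$ be its Fisher information relative to $\beta V$. We use two standard facts about potentials with bounded Hessian. Neither requires $V$ to be bounded below.

First, the free energy $\mathcal E_t=\mathrm E[\beta V(X_t)+\log\rho_t(X_t)]$ satisfies

$$\mathcal E_0-\mathcal E_t=\int_0^tJ_s\,\mathrm ds\tag{6}$$

(Ambrosio et al., 2008, Section 11.2). Second, for $t\le T$, the law of $X_t$ satisfies a Poincaré inequality with a constant that depends only on $T$ and the bound on $\beta\nabla^2V$ (Bakry et al., 2014, Section 4.7). Together with Gronwall's inequality, this gives, for fixed $\beta$ and $T$,

$$\mathrm E\sup_{t\le T}\|X_t\|^2=\mathcal O(d),\qquad\sup_{t\le T}\mathrm{Var}\,f(X_t)=\mathcal O(d).\tag{7}$$

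LEMMA 3: *Under the assumptions of Theorem 2, there are $\lambda,\beta,T$, independent of $d$, such that each instance has a deterministic time $t\le T$ with*

$$\Pr\{f(X_t)\le f^*+\epsilon d/3\}\ge1-\mathcal O(1/d).$$

PROOF OF LEMMA 3: If $\mathrm Ef(X_t)\le f^*$ for some $t\le T$, the claim follows from Eq. (7) and Chebyshev's inequality. So assume $\mathrm Ef(X_t)>f^*\ge-Cd$ for all $t\le T$. We will take $\beta\ge2/\lambda$.

Write $\ell(x)=\log(1+\|x\|^2/d)$. A beta integral and Stirling's formula give $\int e^{-d\ell(x)}\mathrm dx\le C^d$. Nonnegativity of relative entropy then gives $\mathrm E\log\rho_t(X_t)\ge-d\,\mathrm E\ell(X_t)-Cd$. Therefore

$$C\beta d\ \ge\ \mathcal E_0\ \ge\ \mathcal E_t\ \ge\ -C\beta d+\tfrac12\beta\lambda d\,\mathrm E\ell(X_t).$$

It follows that $\mathrm E\ell(X_t)\le C/\lambda$ for all $t\le T$. By Eq. (6), there is also a time $t\le T$ with $J_t\le C\beta d/T$. Fix this time.

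Fix $r\ge3$ and an $(\eta,K)$-partition of $G$. We apply Lemma 1 to $Y=MX_t$ and $W(y)=\beta V(M^{-1}y)$, with $\Lambda=C\beta$. Since $\|M^{-1}\|\le1$, the relative Fisher information of $Y$ is at most $J_t$. So the lemma applies once $T$ is large enough in terms of $\beta,K,r$.

By Markov's inequality, with probability at least $1/2$ the point $x=X_t$ and $u=y^*-Mx$ satisfy all of

$$\|u\|\le R_\lambda\sqrt d,\qquad\|\nabla V(x)\|^2\le\frac{Cd}\beta,\qquad\sum_B\Gamma_B(Mx)\le Cd\log(r\beta).\tag{8}$$

Here $R_\lambda$ depends only on $\lambda,\Delta,\kappa$.

Now take $v$ from Lemma 2 at $y=Mx$. We must remove the effect of the penalty. Concavity of the logarithm and $\|v\|\le\|u\|\le\sqrt d+\kappa\|x\|$ give

$$\sum_B\left[p(x+M^{-1}v_B)-p(x)\right]\le\lambda d\,\frac{2\|x\|\|v\|+\|v\|^2}{d+\|x\|^2}\le C\lambda d .$$

So the sum in Eq. (4) is at most $\beta^{-1}\sum_B\Gamma_B(y)+C\lambda d$. Likewise $\|u\|\|\nabla p(x)\|\le C\lambda d$, and hence $\|u\|\|\nabla F(y)\|\le\|u\|\|\nabla V(x)\|+C\lambda d$. On the event (8), we conclude that

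$$\frac{f(X_t)-f^*}{d}\le C\left(\lambda+\frac{R_\lambda^2}{\log r}+r^2\eta+\frac{R_\lambda}{\sqrt\beta}+\frac{\log(r\beta)}\beta\right).$$

Choose $\lambda$, $r$, $\eta$, $\beta$, in this order, so that the right-hand side is at most $\epsilon/6$. Hyperfiniteness supplies $K$, and then we choose $T$. A median of $f(X_t)$ is now at most $f^*+\epsilon d/6$, and Eq. (7) finishes the proof. ■

#### 3.2.3 Finite Populations

We now show that truncation selection implements Eq. (5).

LEMMA 4: *Fix $\lambda,\beta,T,\epsilon$. There is an $R_1$ such that, for every $\omega\in(0,1)$, every sufficiently small $\sigma$, and then every sufficiently large $d$, Algorithm 1 can be coupled with Eq. (5) so that, with probability at least $1-\epsilon/2$,*

$$\sup_{t\le T}\|X_t\|\le(R_1-1)\sqrt d\qquad\text{and}\qquad\max_{nh\le T}\|\mu_n-X_{nh}\|\le\omega\sqrt d .$$

PROOF OF LEMMA 4: By Eq. (7), choose $R_1$ so that the first inequality fails with probability at most $\epsilon/4$. Constants in this proof may depend on $\beta,T,R_1$, but not on $\sigma$ or $d$.

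Condition on the history before generation $n$, and suppose $\|\mu_n\|\le R_1\sqrt d$. Write an individual as $\mu_n+\sigma A_nz$ with $z\sim\mathcal N(0,I_d)$. Let $D(z)$ be $V(\mu_n+\sigma A_nz)/\sqrt d$ minus its expectation. The Hessian bound and $\|A_n-I_d\|\le\sigma$ give

$$\mathrm E\left\|\nabla D(z)-\frac{\sigma}{\sqrt d}\nabla V(\mu_n)\right\|^2\le C\sigma^4,\qquad\mathrm ED^2\le\mathrm E\|\nabla D\|^2\le C\sigma^2,\tag{9}$$

where we also used the Gaussian Poincaré inequality.

Individuals are ranked by $D(z)+\xi$. This score has the continuous distribution function $H(s)=\mathrm E\,\Phi(s-D)$, and $|H-\Phi|\le C\sigma$. Let $\theta$ be the $(N'+1)$th smallest score. Then $H(\theta)$ is a uniform order statistic. By Hoeffding's inequality, for large $d$,

$$|H(\theta)-1/4|\le\sigma\tag{10}$$

except with probability at most $2e^{-c\sigma^2N'}$. For small $\sigma$, Eq. (10) implies $H(\theta)\ge1/5$ and $|\theta-\theta_0|\le C\sigma$.

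Condition on such a $\theta$. The selected vectors $z_j$, listed in random order, are then i.i.d. with density $\Phi(\theta-D(z))/H(\theta)$ relative to $\mathcal N(0,I_d)$. By Gaussian integration by parts and Eq. (9), their expectation is

$$m=-\frac{\mathrm E[\varphi(\theta-D)\nabla D]}{H(\theta)}=-\frac{c_*\sigma}{\sqrt d}\nabla V(\mu_n)+\mathcal O(\sigma^2),\tag{11}$$

with the error measured in Euclidean norm.

The relative density is at most 5, so the relative entropy is at most $\log5$. Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance to $\mathcal N(0,I_d)$ is at most twice the relative entropy. We can therefore write

$$z_j=z_j'+m+z_j'',$$

where the pairs $(z_j',z_j'')$ are i.i.d., $z_j'\sim\mathcal N(0,I_d)$, $\mathrm Ez_j''=0$, and $\mathrm E\|z_j''\|^2\le2\log5$.

Put $\gamma_n=N'^{-1/2}\sum_jz_j'$. This is a standard Gaussian vector independent of the history. The definitions of $N'$ and $h$ give $c_*\sigma^2/\sqrt d=h(\beta+\mathcal O(d^{-1/2}))$. So Eq. (11) yields

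$$\mu_{n+1}=\mu_n-h\beta\nabla V(\mu_n)+\sqrt{2h}\,\gamma_n+a_n+e_n,\tag{12}$$

where $\|a_n\|\le Ch(\sigma\sqrt d+1)$ and

$$e_n=\sqrt{2h}\,(A_n-I_d)\gamma_n+\frac\sigma{N'}A_n\sum_jz_j''.$$

The vector $e_n$ has conditional mean zero and conditional second moment at most $Ch(\sigma^2d+1)$.

Stop the comparison at the first $n$ for which $\|\mu_n\|>R_1\sqrt d$ or Eq. (10) fails, and use fresh Gaussian vectors $\gamma_n$ from then on. Drive Eq. (5) from $X_0=\mu_0$ by a Brownian motion with increments $\sqrt h\,\gamma_n$. We have $\mathrm E\|X_s-X_{nh}\|^2\le Chd$ for $s\in[nh,(n+1)h]$. Doob's inequality for $\sum e_n$ and the discrete Gronwall inequality give

$$\mathrm E\max_n\|\mu_n-X_{nh}\|\le C\left(\sigma\sqrt d+1+\sqrt{hd}\right),\tag{13}$$

where the maximum is over $nh\le T$, up to and including the stopping index.

For small $\sigma$ and large $d$, this maximum exceeds $\omega\sqrt d$ with probability at most $\epsilon/8$. For fixed $\sigma$ there are $\mathcal O(\sqrt d)$ generations, so Eq. (10) causes a stop with probability $o(1)$. Outside these events and the one excluded at the start, $\|\mu_n\|<R_1\sqrt d$ throughout, so no stop occurs. ■

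PROOF OF THEOREM 2: Take $\lambda,\beta,T,t$ from Lemma 3, and apply Lemma 4. With probability $1-o(1)$, every vector $z$ sampled in the run has norm at most $2\sqrt d$, and every noise term has magnitude at most $\sqrt d\log d$. All sampled points then lie in the ball of radius $R\sqrt d$, where $R=R_1+2$. On this ball, $f$ is $\mathcal O(R\sqrt d)$-Lipschitz.

With probability $1-o(1)$, we also have $\|X_t-X_{nh}\|\le\omega\sqrt d$ for $n=\lfloor t/h\rfloor$. The individuals of generation $n$ are then within $(2\omega+3\sigma)\sqrt d$ of $X_t$. For small $\omega$ and $\sigma$, their values are at most $f^*+2\epsilon d/3$. The output is worse by at most $2\sqrt d\log d$, which is below $\epsilon d/3$ for large $d$. ■

If gradients are available, we can run Eq. (12) directly, with $a_n=e_n=0$ and a small *constant* step $h$, and return the best iterate. The bound in Eq. (13) becomes $C\sqrt{hd}$. The same argument then proves that (a) implies (d) in Theorem 1.

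### 3.3 Random Projection Ensembles

Let $\Sigma$ be the sample covariance of the selected points. Kabán et al. (2016) showed that an infinite ensemble of $k$-dimensional Gaussian projections produces a covariance proportional to

$$I_d+(k+1)\,\Sigma/\mathrm{Tr}(\Sigma).$$

For fixed $k$, Theorem 2 also holds with this matrix as $A_{n+1}^2$ and with $A_0=I_d$.

Indeed, since $N=\mathcal O(\sqrt d)$, the $d\times N$ Gaussian matrix of one generation has all its singular values in $[\sqrt d/2,2\sqrt d]$, except with probability $e^{-\Omega(d)}$. Suppose this holds and $\|A_n-I_d\|\le\sigma$. Then, whichever points are selected, $\Sigma$ has $N'-1$ nonzero eigenvalues within a constant factor of one another. Hence $\|A_{n+1}-I_d\|=\mathcal O(k/\sqrt d)\le\sigma$ for large $d$. By induction, the condition on $A_n$ holds for the whole run with probability $1-o(1)$.

This covers the shape of their search distribution. Their algorithm also adapts its overall scale and uses exact fitness values with elitism. Our theorem does not cover those features.

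## 4 Limits That Apply to Every Algorithm

Throughout this section, $\eta\in(0,1]$ and $G$ has no $(\eta,K)$-partition. In particular, $d>K$.

### 4.1 An Expanding Core

The following lemma uses standard arguments. The link between small-set expansion and the number of small eigenvalues is due to Arora et al. (2015).

LEMMA 5: *Put $a=\eta^2/(8\Delta)$ and $\delta=3/\sqrt K$. There is a vertex set $Z$ with $|Z|\ge\eta d/\Delta$ such that the induced graph $G[Z]$ has no isolated vertex, and its Laplacian $L$ has at most $\delta d$ eigenvalues in $[0,a/2]$.*

PROOF OF LEMMA 5: Repeatedly remove a nonempty set $B$ of at most $K$ vertices that has fewer than $\eta|B|/2$ edges to the other remaining vertices. Let $Z$ be what is left. The removals cut at most $\eta d/2$ edges. If $|Z|<\eta d/\Delta$, then splitting $Z$ into single vertices would give an $(\eta,K)$-partition. So $|Z|\ge\eta d/\Delta$.

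By construction, every $B\subseteq Z$ with $|B|\le K$ has at least $\eta|B|/2$ boundary edges in $G[Z]$. In particular, no vertex is isolated. Let $z\ge0$ be supported on at most $K$ vertices of $Z$. Summing over its level sets and applying the Cauchy-Schwarz inequality,

$$\frac\eta2\|z\|^2\le\sum_{ij\in G[Z]}|z_i^2-z_j^2|\le\sqrt{z^TLz}\,\sqrt{2\Delta\|z\|^2}.$$

Hence $z^TLz\ge a\|z\|^2$. For a probability vector $\pi$, apply this to $z=(\pi-1/K)_+$ to get

$$\pi^TL\pi\ge z^TLz\ge a\left(\|\pi\|^2-2/K\right).$$

Each column $\pi_t$ of $e^{-tL}$ is a probability vector with $\frac{\mathrm d}{\mathrm dt}\|\pi_t\|^2=-2\pi_t^TL\pi_t$. Thus $\|\pi_t\|^2\le e^{-2at}+2/K$. When $e^{2at}=K$, this gives $\mathrm{Tr}(e^{-2tL})\le3d/K$. Each eigenvalue in $[0,a/2]$ contributes at least $K^{-1/2}$ to the trace, which proves the claim. ■

### 4.2 Exact Function Evaluations

THEOREM 3 (SUPERLINEAR COST): *There is an $\epsilon_0=\epsilon_0(\eta,\Delta)>0$ with the following property. For all $\kappa>1$ and $R\ge1$ there are $c>0$ and $K_0$, depending only on $\eta,\Delta,\kappa,R$, such that if $G$ has no $(\eta,K)$-partition and $K\ge K_0$, then any algorithm that finds an $(\epsilon_0,R)$-solution of every $f\in\mathcal F(G,\kappa)$ with probability at least $2/3$ needs at least $c\,d\log K$ exact evaluations.*

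For expanders we may take $K=\lfloor d/2\rfloor$, so the cost is $\Omega(d\log d)$. The proof rests on a bound for the speed at which adaptive measurements can locate a randomly oriented eigenspace. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm.

LEMMA 6: *Let $U$ be a $d\times d$ Haar orthogonal matrix. Let $D$ be diagonal with $\|D\|\le1$, and let $P$ be a diagonal projector of rank $k$. Suppose we observe*

$$o_t=\langle S_t,U^TDU\rangle+\tau\xi_t/\sqrt d,\qquad t=1,\dots,n,$$

*where the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $U$, and each $S_t$ is a symmetric matrix with $\|S_t\|_F=1$ chosen from the earlier observations. Then every unit vector $x$ computed from the observations satisfies*

$$\mathrm E\|PUx\|^2\le\frac{2k}d\exp\left(\frac{16n}{\tau^2d}\right).\tag{14}$$

*All choices may use independent randomness.*

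PROOF OF LEMMA 6: Let $q_t$ be the supremum of $\mathrm E\|PUx\|^2$ over unit vectors computed from the first $t$ observations. Fix an $x$ computed from all $n$ of them, and put $y=Ux$ and $q=\mathrm E\|Py\|^2$.

Take $i,j$ with $P_{ii}=1$ and $P_{jj}=0$. Multiply $U$ on the left by a rotation in the $(i,j)$ plane, holding the observations and the auxiliary randomness fixed. At angle zero, the derivative of $y_iy_j$ is $y_j^2-y_i^2$. The derivative of the log-likelihood of the observations is

$$\Psi_{ij}=\frac{2\sqrt d}\tau\,(D_{ii}-D_{jj})\sum_{t=1}^n\xi_t\,(US_tU^T)_{ij}.$$

Haar measure is invariant under the rotation, so the integral of $y_iy_j$ times the likelihood does not change. We may differentiate under the integral because the Gaussian means are bounded. This gives

$$\mathrm E[y_i^2-y_j^2]=\mathrm E[y_iy_j\Psi_{ij}].$$

Sum over all such pairs $(i,j)$ and apply the Cauchy-Schwarz inequality:

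$$dq-k\le\sqrt{q\,\mathrm E\|\Psi\|_F^2}\le\frac{dq}2+\frac{\mathrm E\|\Psi\|_F^2}{2d}.\tag{15}$$

Conditionally on $U$, the summands of $\Psi$ are martingale differences. Hence

$$\mathrm E\|\Psi\|_F^2\le\frac{16d}{\tau^2}\sum_{t=1}^n\mathrm E\|PUS_t\|_F^2\le\frac{16d}{\tau^2}\sum_{t=0}^{n-1}q_t .$$

For the last step, pick an eigenvector of $S_t$ with probability equal to its squared eigenvalue. This is a unit vector computed from $t-1$ observations, and its expected squared overlap is $\mathrm E\|PUS_t\|_F^2$.

Substituting into Eq. (15) gives

$$q_n\le\frac{2k}d+\frac{16}{\tau^2d}\sum_{t<n}q_t,$$

and Eq. (14) follows by induction. ■

PROOF OF THEOREM 3: Take $Z,L,a,\delta$ from Lemma 5, and put $\gamma=a/(8\Delta)$. Let $F(y)=\frac12y^TQy$, where $Q$ equals $(L-\frac a4I)/(2\Delta)$ on $Z$ and the identity on the other vertices. Then $\|Q\|\le1$, and at most $\delta d$ eigenvalues of $Q$ are below $\gamma$. Evaluating $F$ at the indicator vector of $Z$ gives

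$$f^*\le-\gamma|Z|/2\le-2\epsilon_0d,\qquad\epsilon_0:=\gamma\eta/(4\Delta).$$

Next we construct a random $M$ whose own randomness acts as measurement noise. Put

$$s=\min\{\gamma,\ \epsilon_0/(\kappa R^2)\},\qquad\tau=s(1-1/\kappa)/2 .$$

Diagonalise $Q=O^T(D_0\oplus D)O$, where $D_0$ holds the eigenvalues of magnitude less than $s$. For large $K$, the matrix $D$ has size $d'\ge d/2$.

Let $U$ be Haar orthogonal of size $d'$. Let $\Xi$ be an independent symmetric Gaussian matrix with $\langle S,\Xi\rangle\sim\mathcal N(0,\|S\|_F^2/d')$ for every symmetric $S$. Define

$$H=U^TDU+\tau\Xi,\qquad f(x)=\frac\kappa2\,x^T(D_0\oplus H)\,x .$$

The norm of $\Xi$ tends to $\sqrt2$ in probability as $d'\to\infty$. So for large $K$, we have $\|\Xi\|\le2$ with probability at least $3/4$.

On that event, Weyl's inequality shows that the ordered eigenvalues of $H$ and $D$ differ by at most $2\tau$. Every eigenvalue of $D$ has magnitude at least $s$. We can therefore write $H=\tilde U^TED\tilde U$, with $\tilde U$ orthogonal and $E$ diagonal with entries in $[1/\kappa,\,2-1/\kappa]$. Then $f(x)=F(Mx)$ for

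$$M=\sqrt\kappa\,O^T\left(I\oplus E^{1/2}\tilde U\right).$$

The singular values of $M$ lie in $[1,\kappa]$, so $f\in\mathcal F(G,\kappa)$.

Run the algorithm on this random $f$ with a budget of $n$ evaluations. With probability at least $1/2$, we have both $\|\Xi\|\le2$ and an $(\epsilon_0,R)$-solution $x=(x_0,x_1)$. Let $P$ project onto the negative eigenvalues of $D$, so that $P$ has rank at most $\delta d$. On this event,

$$-\epsilon_0d\ge f(x)\ge-\frac\kappa2\left(sR^2d+\|PUx_1\|^2\right),$$

and so $\|PUx_1\|^2\ge\epsilon_0d/\kappa\ge s\|x_1\|^2$. Normalising $x_1$, arbitrarily if it vanishes, gives a unit vector whose expected squared overlap is at least $s/2$.

Since $D_0$ is deterministic, each evaluation reveals one linear functional of $H$. If $n\ge d'(d'+1)/2$, there is nothing to prove, because $K<d$. Otherwise, Gram-Schmidt orthogonalisation turns the queries into adaptively chosen orthonormal matrices $S_1,\dots,S_n$, with any redundant query replaced by a new one. By the isotropy of $\Xi$, the variables $\sqrt{d'}\langle S_t,\Xi\rangle$ are i.i.d. $\mathcal N(0,1)$ conditionally on $U$. Lemma 6 now gives

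$$\frac s2\le\frac{12}{\sqrt K}\exp\left(\frac{32n}{\tau^2d}\right).$$

For large $K$, this implies $n\ge c\,d\log K$. ■

### 4.3 Exact Gradient Evaluations

The functions just constructed are indefinite quadratics, so they are unbounded below. For algorithms that work with gradients, the obstruction persists when the box contains a global minimiser and $M$ is a pure rotation.

THEOREM 4 (UNBOUNDED NUMBER OF GRADIENTS): *There is an $\epsilon_1=\epsilon_1(\eta,\Delta)>0$ with the following property. For every $n$ there is a $K_0$ such that, if $G$ has no $(\eta,K)$-partition and $K\ge K_0$, then there is an $F\ge0$ of the form (1), with $F(1,\dots,1)=0$, for which the following holds. If $U$ is Haar orthogonal and $f(x)=F(Ux)$, any algorithm that makes $n$ evaluations of $(f,\nabla f)$ returns a point with $f(x)>\epsilon_1d$ with probability at least $1/2$.*

PROOF: With $Z$ and $L$ from Lemma 5, take the even function

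$$F(y)=\frac1{4\Delta}\,y_Z^TLy_Z+\frac16\sum_{i\in Z}(1-y_i^2)_+^3 .$$

It has the form (1). Let $\nu(y)$ count the edges $ij$ of $G[Z]$ with $y_iy_j\le0$. For each such edge, either $|y_i-y_j|\ge1/2$ or $|y_i|\le1/2$. Hence $F\ge c_1\nu$ for some $c_1(\Delta)>0$.

Treat the output as query $n+1$, and put $y_t=Ux_t$. Reveal $U$ progressively, on the span of the queries and gradients seen so far. Conditionally on what has been revealed, $U$ is a uniformly random isometry between the two orthogonal complements. The new component of $y_t$ can therefore be generated by projecting and rescaling a fresh Gaussian vector. Thus there are i.i.d. $z_t\sim\mathcal N(0,I_d)$ with

$$y_t=\alpha_{tt}z_t+\sum_{s<t}\left(\alpha_{ts}y_s+\alpha'_{ts}\nabla F(y_s)\right),\qquad t=1,\dots,n+1,\tag{16}$$

for some random scalar coefficients. Write $\alpha$ for the list of all $(n+1)^2$ coefficients, and $y(\alpha)$ for the last iterate of Eq. (16).

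First fix $\alpha$, and let $\chi_i=\mathrm{sign}\,y(\alpha)_i\in\{-1,0,1\}$ for $i\in Z$. This is an odd function of the Gaussian entries within graph distance $n$ of $i$. So $\mathrm E\chi_i=0$, and signs at distance more than $2n$ are independent. It follows that $\|\mathrm E\chi\chi^T\|\le(\Delta+1)^{2n}$.

Let $P$ be the spectral projector of $L$ for $[0,a/2]$. Then $\mathrm E\|P\chi\|^2\le(\Delta+1)^{2n}\delta d$. Since $G[Z]$ has no isolated vertex, at most $2\nu$ entries of $\chi$ vanish, where $\nu=\nu(y(\alpha))$. Therefore

$$4\nu\ge\chi^TL\chi\ge\frac a2\left(|Z|-2\nu-\|P\chi\|^2\right).$$

For $K$ large in terms of $n$, this gives

$$\mathrm E\,\nu(y(\alpha))\ge a|Z|/20\qquad\text{for every fixed }\alpha.\tag{17}$$

It remains to make this uniform in $\alpha$. In what follows, "bounded" means bounded in terms of $n$ and $\Delta$. Split the edges into a bounded number of classes, so that the indicators of $y(\alpha)_iy(\alpha)_j\le0$ within one class depend on disjoint sets of Gaussian entries.

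The map $\nabla F$ is piecewise polynomial. So, for fixed $z_1,\dots,z_{n+1}$, each indicator is determined by the signs of a bounded number of polynomials in $\alpha$ of bounded degree. A family of $\mathcal O(d)$ polynomials of bounded degree in a bounded number of variables has $d^{\mathcal O(1)}$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Symmetrisation within each class, followed by Hoeffding's inequality and a union bound over these patterns, gives

$$\mathrm E\sup_\alpha\left|\nu(y(\alpha))-\mathrm E\,\nu(y(\alpha))\right|=\mathcal O\left(\sqrt{d\log d}\right).$$

Recall that $d>K$. For large $K$, Eq. (17) therefore shows that, with probability at least $1/2$, every $\alpha$ satisfies $\nu(y(\alpha))>a\eta d/(40\Delta)$. Take $\epsilon_1=c_1a\eta/(40\Delta)$. ■

PROOF OF THEOREM 1: Theorem 2 shows that (a) implies (b), and the remark after its proof shows that (a) implies (d). An algorithm can add noise to exact values, so (b) implies (c).

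If (a) fails, there is an $\eta\in(0,1]$ such that, for every $K$, some graph in $\mathcal G$ has no $(\eta,K)$-partition. These graphs have unbounded size. Theorem 3 then rules out (c) at $\epsilon=\epsilon_0$, and Theorem 4 rules out (d) at $\epsilon=\epsilon_1$. ■

## 5 Outlook and Future Work

For the objectives in Eq. (1), with bounded degree and $\kappa>1$, we have characterised the dependency structures that admit approximate optimisation at linear cost in hidden coordinates. Whenever any algorithm achieves this cost at every fixed accuracy, so does an EDA that estimates neither the coordinates nor the dependencies. The decomposition into small subproblems is needed only in the analysis.

Several questions remain. Our constants are iterated exponentials in $1/\epsilon$, so they give no practical guidance on parameter settings. The proof uses a fixed variance and noisy selection, and we do not know whether the result survives variance adaptation or noise-free ranking. Theorem 3 uses $\kappa>1$ and objectives that are unbounded below. Theorem 4 removes both restrictions for gradient queries, and it would be interesting to remove them for function values as well. Finally, the true cost on expanders may be much larger than $d\log d$.

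## References

Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3:801–808.

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient flows in metric spaces and in the space of probability measures*. 2nd ed. Basel: Birkhäuser.

Arora, S., Barak, B., and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *Journal of the ACM*, 62(5).

Ba, F. A., Melnyk, O., Wald, C., and Steidl, G. (2024). Sparse additive function decompositions facing basis transforms. arXiv:2403.15563.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and geometry of Markov diffusion operators*. Cham: Springer.

Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A., and Zhang, S. (2022). Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. In *Proceedings of the Conference on Learning Theory*.

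Chan, T., and Har-Peled, S. (2012). Approximation algorithms for maximum independent set of pseudo-disks. *Discrete and Computational Geometry*, 48:373–392.

Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., and Gasnikov, A. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

Elek, G. (2007). The combinatorial cost. *L'Enseignement Mathématique*, 53:225–235.

Fiedler, C., and Roith, T. (2026). Consensus-based optimization for linearly separable functions. arXiv:2609.01317.

Fornasier, M., Vybíral, J., and Daubechies, I. (2021). Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 10:625–695.

Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

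Hassidim, A., Kelner, J., Nguyen, H., and Onak, K. (2009). Local graph partitions for approximation and testing. In *Proceedings of the Annual Symposium on Foundations of Computer Science*, pp. 22–31.

Herman, D., Ozgul, G., Apte, A., Kim, J. L., Prakash, A., Shen, J., and Chakrabarti, S. (2025). Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.

Holley, R. (1971). Free energy in a Markovian model of a lattice spin system. *Communications in Mathematical Physics*, 23:87–99.

Holley, R., and Stroock, D. (1981). Diffusions on an infinite dimensional torus. *Journal of Functional Analysis*, 42:29–63.

Kabán, A., Bootkrajang, J., and Durrant, R. J. (2016). Toward large-scale continuous EDA: A random matrix theory perspective. *Evolutionary Computation*, 24(2): 255–291.

Kacham, P., and Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. In *Advances in Neural Information Processing Systems*.

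Lipton, R., and Tarjan, R. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9:615–627.

Mühlenbein, H., and Mahnig, T. (1999). Convergence theory and application of the factorized distribution algorithm. *Journal of Computing and Information Technology*, 7:19–32.

Ozgul, G., Herman, D., Kim, J. L., Sureshbabu, S. H., and Chakrabarti, S. (2026). Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.

Schönenberger, L., and Beyer, H.-G. (2023). On a population sizing model for evolution strategies optimizing the highly multimodal Rastrigin function. In *Proceedings of the Genetic and Evolutionary Computation Conference (GECCO)*.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proceedings of the Annual Symposium on Theory of Computing*.

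Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.
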